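\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\epsilon}

\begin{document}
\title{Perfectly secret keys from non-uniform finite sources: deterministic one-way capacity and polar coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study key agreement from a finite memoryless source $(X,Y)$ when the key and the single public message are deterministic functions of Alice's observations, and the key must be exactly uniform and exactly independent of the message. We show that, with vanishing error probability, the capacity is $\min\{I(X;Y),E\}$, where $E$ is the largest rate at which blocks of $X$ can be partitioned into exactly equiprobable classes. We determine $E$ for every finite distribution, including those with transcendental probabilities. The formula is single-letter and arithmetic: it involves the conjugates of the distribution and the valuations of the ring generated by its probabilities. When $I(X;Y)<E$, a polar coding scheme approaches the capacity with perfect secrecy, and with block length, encoding and decoding complexity polynomial in the reciprocals of the gap and of the error probability.
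\end{abstract}

\section{Introduction}
The papers of Maurer \cite{maurer} and of Ahlswede and Csisz\'ar \cite{ac} show that Alice and Bob, observing correlated memoryless sources $X$ and $Y$, can agree on a key of rate $I(X;Y)$ using one public message. The key is nearly uniform and nearly independent of the message, and polar codes reach this rate with low complexity \cite{chou,sutter}. When $X$ is a uniform bit, the scheme of \cite{chou} has \emph{perfect secrecy}: uniformity and independence hold exactly. Liu and Abbe \cite{liu} obtain perfect secrecy, with polynomial bounds in the gap to capacity, for $X$ uniform on $2^m$ letters. They also treat Gaussian sources by quantizing into equiprobable cells. Perfect keys, even with zero error, are known for several sources assembled from independent uniform variables \cite{nn,chan,mukherjee}.

A finite source cannot be cut into cells of prescribed probability. It is therefore natural to ask how much perfect key an arbitrary finite source yields in the model of \cite{liu}, where Alice has no randomness other than her observations. One obstacle appears before Bob is involved, since the key partitions Alice's strings into exactly equiprobable classes. Let $E$ be the best rate of such partitions. If uniformity may be approximate \cite{vv}, or the output length may vary \cite{elias}, the corresponding rate is $H(X)$. Without these relaxations the arithmetic of the probabilities matters. This is seen in the work of Feldman et al.\ \cite{feldman}, who choose coins to simulate a given die in bounded time, and in the study of homeomorphic Bernoulli measures \cite{dmy}. Those works do not determine the rate for a given source.

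This paper answers the question in three steps: (i) we give a formula for $E$ that holds for every finite distribution with real probabilities; (ii) we show that the perfect key capacity in this model is $\min\{I(X;Y),E\}$; (iii) we show that any fixed rate $R\le I(X;Y)$ with $R<E$ is approached with polynomial block length, encoding and decoding complexity. The polynomials depend on the source and on $R$, and we do not bound the cost of selecting the frozen bits.

For example, take a ternary source for which two independent samples agree with probability $1/2$. Testing for agreement gives $E\ge\log\sqrt2$. We find that $E\ge\log(3/2)$ for all such sources, with equality whenever one of the probabilities is transcendental.

Most of the work is in the achievability part of (i). Every string, however atypical, must be placed in a class whose probability is exactly right. That probability is then automatically right at all complex conjugates of the source, which may form an unbounded variety. Our tools are Berkovich's spectral radius formula \cite{berkovich} and an extension argument from complex analysis. The resulting theorem has the shape of the asymptotic dualities of Strassen \cite{strassen} and Fritz \cite{fritz}, although we do not use their results. Step (iii) combines the type classes of Elias \cite{elias} and enumerative coding \cite{cover} with the onion peeling scheme of \cite{liu}.

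\section{Equiprobable Partition Construction}
In this section we find necessary conditions for an equiprobable partition and show that they are asymptotically sufficient. The construction has three stages, which we call \emph{signed classes}, \emph{layering} and \emph{rounding}.

\subsection{Conjugates and Valuations}
Let $\X=\{1,\dots,q\}$ with $q\ge2$, and let $X$ have distribution $p$ with all $p_i>0$. Logarithms are natural, $\Delta$ is the probability simplex, and $H_\infty(w):=-\log\max_iw_i$. A \emph{type} of length $n$ is a vector $t\in\Z_{\ge0}^q$ with sum $n$. We write $\bar t:=t/n$ and let $T_t\subset\X^n$ be its type class, so that
\begin{align}
(n+1)^{-q}e^{nH(\bar t)}\le|T_t|\le e^{nH(\bar t)}.
\end{align}
For a set $\Pi$ of types of one length, $L\Pi$ is the set of sums of $L$ members of $\Pi$.

A \emph{form} is a homogeneous polynomial $F=\sum_tF_tx^t$ in $x_1,\dots,x_q$, real unless stated otherwise. The symbol $|F|$ and inequalities between forms are understood coefficientwise. Put $\sigma:=x_1+\dots+x_q$, so that $\sigma^n=\sum_t|T_t|x^t$. Then $\X^n$ splits into $M$ equiprobable classes if and only if there are integer forms $F_a\ge0$ of degree $n$ with
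\begin{align}\label{exact}
\sigma^n=F_1+\dots+F_M,\qquad F_a(p)=1/M.
\end{align}
In this case we call the pair $(M,n)$ \emph{exact}. The \emph{rate} of a pair is $\frac1n\log M$, and $E(p)$ is the supremum of the rates of exact pairs.

Let $\A:=\Z[p_1,\dots,p_q]\subset\mathbb R$. Let $V\subset\C^q$ be the set of common zeros of all integer polynomials that vanish at $p$. We call its points the \emph{conjugates} of $p$. If the $p_i$ are algebraic, these are the Galois conjugates; otherwise $V$ is infinite. Note that $\sigma=1$ on $V$, so $\|z\|_1\ge1$ for $z\in V$. We write $|z|:=(|z_1|,\dots,|z_q|)$.

By a \emph{valuation} on a ring we mean a multiplicative seminorm, that is, a map $\nu$ into $[0,\infty)$ with $\nu(0)=0$, $\nu(1)=1$, $\nu(ab)=\nu(a)\nu(b)$ and $\nu(a+b)\le\nu(a)+\nu(b)$. For instance, each maximal ideal $\mathfrak m$ gives a valuation $\nu_{\mathfrak m}$, equal to $0$ on $\mathfrak m$ and $1$ elsewhere. Call $(M,n)$ \emph{admissible} if
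\begin{align}
\log M&\le nH_\infty(w),\label{adm1}\\
M&\le\nu(M)\Big(\sum_{i=1}^q\nu(p_i)\Big)^n\label{adm2}
\end{align}
for all $w\in V\cap\Delta$ and all valuations $\nu$ on $\A$.

\begin{lemma}\label{lem:conv}
Every exact pair is admissible.
\end{lemma}
\begin{proof}
The identities $MF_a=1$ hold on $V$. For $w\in V\cap\Delta$, the class containing the string $(i,\dots,i)$ gives $w_i^n\le1/M$. For a valuation $\nu$,
\begin{align*}
M\nu(1/M)=\sum_a\nu(F_a(p))\le\sum_t|T_t|\nu(p^t)=\Big(\sum_i\nu(p_i)\Big)^n,
\end{align*}
and $\nu(M)\nu(1/M)=1$.
\end{proof}

For the rest of the construction, fix an admissible pair $(M_0,n_0)$ of rate $R>0$.

\subsection{Signed Classes}
We first find a single class of the right probability, allowing negative multiplicities. It should use not much more than its fair share of each type. We need the following result \cite[Theorem 1.3.1]{berkovich}: in a commutative ring with a submultiplicative seminorm such that $\|1\|=1$,
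\begin{align}\label{berk}
\lim_{L\to\infty}\|g^L\|^{1/L}=\max\{\nu(g):\nu\text{ a valuation},\ \nu\le\|\cdot\|\}.
\end{align}
(The result is stated for Banach rings, and we apply it to the completion.)

\begin{lemma}\label{lem:signed}
For every $\delta>0$ there are arbitrarily large $k$, a power $b\ge e^{(R-\delta)k}$ of $M_0$, and an integer form $G$ of degree $k$ such that
\begin{align}
G(p)=1/b,\qquad |bG|\le e^{\delta k}\sigma^k.
\end{align}
\end{lemma}
\begin{proof}
By \eqref{adm2} for the valuations $\nu_{\mathfrak m}$, the integer $M_0$ lies in no maximal ideal. Hence $1/M_0\in\A$.

For a form $F$ let $\|F\|:=\max_t|F_t|/|T_t|$. This is the least $c$ with $|F|\le c\sigma^{\deg F}$, so it is submultiplicative. Fix $0<\e<\log2$ and $\Lambda:=q^{1+1/\e}$. On $\Z[x_1,\dots,x_q,v]$ define
\begin{align*}
\Big\|\sum_{n,i}F_{n,i}v^i\Big\|:=\sum_{n,i}\Lambda^i\|F_{n,i}\|,\qquad\deg F_{n,i}=n.
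\end{align*}
The substitution $x_i\mapsto p_iu$, $v\mapsto u^{-1}$ maps this ring onto the Laurent polynomial ring $\A[u,u^{-1}]$, which we give the quotient seminorm. Evaluation at $u=1$ shows that $\|1\|=1$.

If $\nu\le\|\cdot\|$ is a valuation on $\A[u,u^{-1}]$, then $|T_t|\nu(p^tu^n)\le1$ for each type $t$ of length $n$. Summing over $t$, taking $n$th roots and letting $n\to\infty$ gives $\nu(u)\sum_i\nu(p_i)\le1$. By \eqref{adm2}, the element $g:=u^{n_0}/M_0$ therefore has $\nu(g)\le1/M_0$.

By \eqref{berk}, for large $L$ the element $g^L$ has a preimage of norm at most $e^{\e L}M_0^{-L}$. Keep only the terms that map to multiples of $u^{n_0L}$ by elements of $\A$. We obtain integer forms $F_i$ of degree $n_0L+i$ with
\begin{align*}
\sum_iF_i(p)=M_0^{-L},\qquad\sum_i\Lambda^i\|F_i\|\le e^{\e L}M_0^{-L}\le1.
\end{align*}
A nonzero $F_i$ has $\|F_i\|\ge q^{-n_0L-i}$, which forces $i\le i_0:=\lfloor\e n_0L\rfloor$. Set $G:=\sum_iF_i\sigma^{i_0-i}$, $k:=n_0L+i_0$ and $b:=M_0^L$. Then $G(p)=1/b$, $\|bG\|\le e^{\e k}$ and $\log b\ge Rk/(1+\e)$. It remains to take $\e$ small.
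\end{proof}

\subsection{Layering}
A type class with fewer than $M$ strings cannot be shared among $M$ classes. We therefore group the classes into layers of increasing size, and let a layer use only types that have far more strings than the layer has classes. At this stage multiplicities may be fractional.

The total weight of a layer must be constant on $V$. The next lemma lets us enforce this by a small change of coefficients. Its proof adapts an argument used in arithmetic geometry; see the appendix of \cite{bost}.

\begin{lemma}\label{lem:ext}
Let $B\ge0$ be a nonzero form with support $\Pi$. There is $\kappa<\infty$ with the following property. For every $L$ and every form $F$ supported on $L\Pi$ with $|F(z)|\le B(|z|)^L$ for all $z\in V$, there is a form $\Gamma$ such that
\begin{align}
\Gamma=F\text{ on }V,\qquad|\Gamma|\le\kappa(2|\Pi|)^LB^L.
\end{align}
\end{lemma}
\begin{proof}
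Let $\psi(z):=(B_sz^s)_{s\in\Pi}$. The closure $\mathcal Z$ of the constructible set $\{\lambda\psi(z):\lambda\in\C,z\in V\}$ is an algebraic cone in $\C^\Pi$. Write $F=f\circ\psi$ with $f$ homogeneous of degree $L$. The hypothesis gives $|f(\zeta)|\le\|\zeta\|_1^L$ on $\mathcal Z$. Hence $|f|\le(2|\Pi|)^L$ on $\mathcal Z\cap\Omega$, where $\Omega$ is the open polydisc of radius $2$.

The holomorphic functions on $\Omega$, and those on the reduced analytic set $\mathcal Z\cap\Omega$, form Fr\'echet spaces under compact convergence. Restriction from the first space to the second is onto by Cartan's Theorem B \cite[Chapters V and VIII]{gr}. By the open mapping theorem there is $\kappa$ such that every holomorphic function bounded by $1$ on $\mathcal Z\cap\Omega$ has an extension to $\Omega$ bounded by $\kappa$ on the closed unit polydisc.

Extend $f$ in this way, after scaling, and let $g$ be the degree $L$ part of the Taylor series of the extension. Since $\mathcal Z$ is a cone, $g=f$ on $\mathcal Z$. By Cauchy's inequalities the coefficients of $g$ have modulus at most $\kappa(2|\Pi|)^L$. Thus the complex form $g\circ\psi$ has both required properties. So does the form given by the real parts of its coefficients, because $V$ is invariant under complex conjugation.
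\end{proof}

\begin{proposition}\label{prop:layers}
Let $0<\gamma<\min\{1,R/3\}$. There are sets $\Sigma_1\supset\dots\supset\Sigma_J$ of types of one length $k_1$ with the following property. For all large $L$, with $N:=k_1L$, there are positive integers $m_0=1,m_1,\dots,m_J$ with sum $M$, and forms $\Psi_0,\dots,\Psi_J\ge0$ of degree $N$, such that:
\begin{enumerate}
\item $\sum_j\Psi_j=\sigma^N$, and $\Psi_j=m_j/M$ on $V$.
\item For $j\ge1$, $\Psi_j$ is supported on $L\Sigma_j$. The least coefficient of $\Psi_j/m_j$ on $L\Sigma_j$, and the least coefficient of $\Psi_0$ on $L\Sigma_1$, tend to infinity with $L$.
\item Some integer form supported on $L\Sigma_J$ equals $1/M$ on $V$.
\item $\liminf_{L}\frac1N\log M\ge(R-2\gamma)/(1+2\gamma)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

\subsection{Rounding}
The last stage replaces fractional multiplicities by integers without changing any probability.

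\begin{lemma}\label{lem:round}
For each set $\Sigma$ of types of one length there is $\kappa'<\infty$ with the following property. For every $L$, if a real form $F$ and an integer form $G$ are supported on $L\Sigma$ and agree on $V$, then some integer form $F'$ supported on $L\Sigma$ agrees with them on $V$ and satisfies $|F'_t-F_t|\le\kappa'$ for all $t$.
\end{lemma}
\begin{proof}
The graded ring $\mathbb Q[x^s:s\in\Sigma]$ is Noetherian. Hence the ideal generated by its forms vanishing on $V$ is generated by finitely many such forms $P_i$. We may take them integral, with $P_i$ supported on $L_i\Sigma$.

The space of complex forms supported on $L\Sigma$ and vanishing on $V$ is invariant under all automorphisms of $\C$, since $V$ is. Its reduced echelon basis is therefore rational. It follows that $F-G=\sum_iP_iQ_i$ with real forms $Q_i$ supported on $(L-L_i)\Sigma$, where $Q_i=0$ if $L_i>L$. Round the coefficients of $Q_i$ to get $Q_i'$, and set $F':=G+\sum_iP_iQ'_i$. We can take for $\kappa'$ the sum of the absolute values of all coefficients of the $P_i$.
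\end{proof}

The three stages now yield the formula for $E(p)$.

\begin{theorem}\label{thm1}
For every finite distribution $p$ with positive real entries,
\begin{align}
E(p)=\sup\Big\{\frac1n\log M:(M,n)\text{ is admissible}\Big\}.
\end{align}
\end{theorem}
\begin{proof}
Lemma \ref{lem:conv} gives the upper bound. For the lower bound, apply Proposition \ref{prop:layers} to an admissible pair of rate $R>0$. List $M$ forms $F_1,\dots,F_M$ by taking $m_j$ copies of $\Psi_j/m_j$ for $j=J,J-1,\dots,0$ in this order. Let $j(a)$ be the layer of $F_a$.

For $1\le a<M$, the sum $S_a:=F_1+\dots+F_a$ is supported on $L\Sigma_{j(a)}$ and equals $a/M$ on $V$. By property 3 and Lemma \ref{lem:round}, it can be rounded to an integer form $S'_a$ with these same two properties. Each coefficient moves by at most a constant $\kappa'$ independent of $L$ and $a$. Put $S'_0:=0$ and $S'_M:=\sigma^N$.

The integer forms $F'_a:=S'_a-S'_{a-1}$ sum to $\sigma^N$ and satisfy $F'_a(p)=1/M$. The coefficients of $F'_a$ differ from those of $F_a$ by at most $2\kappa'$, and only on $L\Sigma_{\max\{j(a),1\}}$. By property 2, $F'_a\ge0$ for large $L$. Thus $(M,N)$ is exact. Letting $\gamma\to0$ in property 4 gives $E(p)\ge R$.
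\end{proof}

\begin{remark}
Factoring $M$ puts the formula in single-letter form. Let $\ell$ range over the primes invertible in $\A$. Then $E(p)$ is the supremum of $r=\sum_\ell r_\ell\log\ell$ over finitely supported vectors $r_\ell\ge0$ such that $r\le H_\infty(w)$ for all $w\in V\cap\Delta$ and
\begin{align}
\sum_\ell r_\ell\log\frac{\ell}{\nu(\ell)}\le\log\sum_i\nu(p_i)\quad\text{for all }\nu.
\end{align}
Real values of $r_\ell$ may be lowered to rational ones because $\nu(\ell)\le\ell$.
\end{remark}

\section{Evaluation for Particular Sources}
By Ostrowski's theorem, a valuation on $\A$ either is \emph{ultrametric}, meaning $\nu(a+b)\le\max\{\nu(a),\nu(b)\}$, or is given by $\nu(F(p))=|F(z)|^\alpha$ for some $z\in V$ and $0<\alpha\le1$. Define
\begin{align}
\theta:=\sup_{z\in V}\max_i|z_i|/\|z\|_1.
\end{align}
Since $\|z\|_1\ge1$, we have $\sum_i|z_i|^\alpha\ge\theta^{\alpha-1}$ on $V$. Consequently the condition
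\begin{align}\label{theta}
M\theta^n\le1
\end{align}
implies \eqref{adm1}, and also \eqref{adm2} for every valuation that is not ultrametric.

\begin{corollary}\label{cor:pos}
$E(p)>0$ if and only if some prime is invertible in $\A$ and, for each $i$, the numbers $p_j$ with $j\ne i$ generate the unit ideal of $\A$.
\end{corollary}
\begin{proof}
If a pair with $M\ge2$ is admissible, then \eqref{adm2} for $\nu_{\mathfrak m}$ shows that every maximal ideal misses $M$ and at least two of the $p_i$. This proves necessity.

Conversely, suppose that $1/\ell=f(p)$ and $1=\sum_{j\ne i}p_jf_{ij}(p)$ for each $i$, with integer polynomials of degree at most $r$. Then the closed set $V$ contains no vertex of $\Delta$. If $|z_i|/\|z\|_1\to1$ while $\sigma(z)=1$, then $z$ tends to a vertex. Hence $\theta<1$.

For ultrametric $\nu$ let $\lambda:=\max_i\nu(p_i)\ge1$. Then $\nu(\ell)\ge\lambda^{-r}$, and the second largest $\nu(p_j)$ is at least $\lambda^{-r}$. Put $\rho:=\min_{\lambda\ge1}(\lambda+\lambda^{-r})>1$. For $n\ge r$ we get $\nu(\ell)(\sum_i\nu(p_i))^n\ge\rho^{n-r}$. Together with \eqref{theta}, this shows that $(\ell,n)$ is admissible for large $n$.
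\end{proof}

For $q=2$ the criterion says that $p_1$ is algebraic, that its primitive minimal polynomial $f$ has $|f(0)|=|f(1)|=1$, and that the non-constant coefficients of $f$ have a common prime factor. The condition on $f(0)$ and $f(1)$ is the refinability condition of \cite{dmy}.

\begin{corollary}\label{cor:circle}
If $q=3$ and $p_1^2+p_2^2+p_3^2=1/2$, then $E(p)\ge\log(3/2)$. Equality holds if some $p_i$ is transcendental.
\end{corollary}
\begin{proof}
The set $V$ lies in the irreducible conic $\sum z_i=1$, $\sum z_i^2=1/2$. There $(z_1-z_2-z_3)^2=4z_2z_3$, so $|z_1|\le2(|z_2|+|z_3|)$. By symmetry $\theta\le2/3$.

For ultrametric $\nu$, the identity $p_1p_2+p_2p_3+p_3p_1=1/4$ gives $\nu(p_i)\nu(p_j)\ge\nu(2)^{-2}$ for some $i\ne j$. Thus $\sum_i\nu(p_i)\ge2/\nu(2)$, where $\nu(2)\le1$. It follows that $(M,n)$ is admissible whenever $M\le(3/2)^n$ is a power of two.

In the transcendental case $V$ is infinite, so it is the whole conic. Then \eqref{adm1} at $w=(\frac23,\frac16,\frac16)$ gives the upper bound.
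\end{proof}

\begin{remark}
Conjugates that are not probability vectors can be decisive. Let $q=2$, let $\ell$ be a large prime, and let $p_1p_2$ be the positive root of $9\ell v^2-2\ell v=1$, with $p_1<p_2$. Then $p\to(\frac13,\frac23)$ as $\ell\to\infty$. The numbers $\ell,p_1,p_2$ are units of $\A$, so $E(p)>0$. The only conjugates in $\Delta$ are $p$ and $(p_2,p_1)$. However, the negative root gives a conjugate with entries $-\xi$ and $1+\xi$, where $0<\xi=O(1/\ell)$. Taking $\alpha=1/2$ in \eqref{adm2} yields
\begin{align*}
E(p)\le2\log(\sqrt\xi+\sqrt{1+\xi})=O(\ell^{-1/2}).
\end{align*}
\end{remark}

\section{Application to Key Agreement}
Let $(X_i,Y_i)$ be i.i.d.\ on finite alphabets, with $P_X=p$. A scheme of length $N$ consists of deterministic functions $K(X^N)\in\{0,\dots,M-1\}$, $W(X^N)$ and $\hat K(W,Y^N)$. The eavesdropper sees only $W$. As in \cite{liu}, the scheme is \emph{perfect} if
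\begin{align}\label{perfect}
H(K|W)=\log M.
\end{align}
Its rate is $\frac1N\log M$ and its error probability is $\Pr[\hat K\ne K]$. Let $C_{\rm p}$ be the largest $R$ such that, for every $\e>0$, some perfect scheme has rate at least $R-\e$ and error probability at most $\e$.

\subsection{Perfect Secrecy from Ranks}
Order each type class in any way, and let $\pi(x)\in\{0,\dots,|T_t|-1\}$ be the rank of $x\in T_t$. Strings of one type are equiprobable. Hence the rule
\begin{align}\label{rule}
K=\pi\bmod M,\qquad W=(t,\lfloor\pi/M\rfloor)
\end{align}
leaks nothing on each complete group of $M$ strings. At rates below $E(p)$ we can also dispose of the leftover strings exactly.

\begin{lemma}\label{lem:rank}
Let $(M_0,n_0)$ be an exact pair of rate greater than $R>0$. There is $c>0$ with the following property. For all large $N$, every power $M\le e^{NR}$ of $M_0$, and every choice of the orders, there is a pair $(K,W)$ that satisfies \eqref{perfect} and obeys \eqref{rule} with probability at least $1-e^{-cN}$. It can be computed from $(t,\pi)$ in time polynomial in $N$.
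\end{lemma}
\begin{proof}
Let $F_1,\dots,F_{M_0}$ be as in \eqref{exact}, and write $N=n_0l+r$ with $0\le r<n_0$. Then $\sigma^N$ is the sum of the $M_0^l$ products $F_{a_1}\cdots F_{a_l}\sigma^r$, each of value $M_0^{-l}$ at $p$. A product depends only on the composition of $(a_1,\dots,a_l)$, and there are at most $(l+1)^{M_0}$ compositions.

Sort the products by composition and deal them cyclically into $M$ piles, with sums $P_0,\dots,P_{M-1}$. For large $N$, $M$ divides $M_0^l$, so $P_a(p)=1/M$. If a composition occurs $g$ times, each pile receives it at least $\lfloor g/M\rfloor$ times. Let $Q$ be the sum of these guaranteed shares. Then $Q\le P_a$ for all $a$, and for a suitable $c>0$,
\begin{align}\label{fail}
1-MQ(p)\le(l+1)^{M_0}M/M_0^l\le e^{-cN}.
\end{align}

Apply \eqref{rule} to the first $MQ_t$ strings of each $T_t$. Give all remaining strings the message $W=*$. Among those of type $t$, give key $0$ to the first $(P_0-Q)_t$, key $1$ to the next $(P_1-Q)_t$, and so on. Then
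\begin{align*}
\Pr[K=a,W=*]=1/M-Q(p)
\end{align*}
does not depend on $a$. Every other message comes from $M$ equiprobable strings with distinct keys. This proves \eqref{perfect}, and \eqref{fail} bounds $\Pr[W=*]$.

The coefficients of $Q$ and of any partial sum $P_0+\dots+P_a$ can be computed in polynomial time by summing over compositions. When $W=*$, the key is found by binary search on $a$.
\end{proof}

\subsection{Polar Ordering}
It remains to choose the orders so that Bob can decode. We use the following bound, whose constants do not depend on the source. It follows from \cite[Theorem 2 and (34)]{mhu}, applied to the symmetric channel $u\mapsto(u\oplus Z,\bar Y)$; see also \cite[Remark 4]{mhu}.

\begin{lemma}[\cite{mhu}]\label{lem:polar}
There are absolute constants $\beta,\mu\ge1$ with the following property. Let $Z$ be a uniform bit, let $\bar Y$ be finite-valued side information, and let $L$ be a power of two. Take $L$ independent copies of $(Z,\bar Y)$ and apply the polar transform to the bits. There is a set of at least
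\begin{align*}
L\big(I(Z;\bar Y)/\log2-\beta L^{-1/\mu}\big)
\end{align*}
outputs that successive cancellation recovers from $\bar Y^L$ and the other (frozen) outputs, with error probability at most $L^{-1/\mu}$.
\end{lemma}

As usual for polar decoding, we count an arithmetic operation on likelihoods as one step. The frozen sets are part of the description of the code.

\begin{theorem}\label{thm2}
For every finite source $P_{XY}$,
\begin{align}
C_{\rm p}=\min\{I(X;Y),E(p)\}.
\end{align}
Moreover, fix $0<R\le I(X;Y)$ with $R<E(p)$. For every $0<\e<\frac12$ there is a perfect scheme with rate at least $R-\e$ and error probability at most $\e$, whose block length, encoding complexity and decoding complexity are bounded by a polynomial in $1/\e$. The polynomial depends on $P_{XY}$ and $R$.
\end{theorem}
\begin{proof}
A perfect key is uniform, so its rate is at most $E(p)$. If the error probability is at most $\e<\frac12$, then \eqref{perfect} and Fano's inequality give $(1-\e)\log M\le NI(X;Y)+h(\e)$, where $h$ is the binary entropy function. This proves the converse. Achievability follows from the second assertion. It suffices to prove that assertion for small $\e$, with $O(\e)$ in place of $\e$.

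\emph{Uniform bits.} Let $n:=\lceil\e^{-3}\rceil$ and $m:=\lfloor n(H(X)-\e)/\log2\rfloor$. Cut each type class of $\X^n$, in lexicographic order, into as many intervals of $2^m$ strings as possible, and call these strings \emph{good}. Regard every other string as an interval of size one. At most $(n+1)^q2^m$ strings are not good. Their total probability is therefore at most
\begin{align*}
\Pr[P_X^n(X^n)>e^{-n(H(X)-\e/2)}]+(n+1)^qe^{-n\e/2},
\end{align*}
which is at most $\e$ by Hoeffding's inequality.

Let $S$ be the interval containing $X^n$. For a good string let $Z\in\{0,1\}^m$ be its position in $S$, most significant bit first. Conditioned on the string being good, $Z$ is uniform and $H(Z|S,Y^n)\le nH(X|Y)/(1-\e)$. Under this conditioning, therefore,
\begin{align}\label{info}
I(Z;S,Y^n)\ge n(I(X;Y)-O(\e)).
\end{align}

\emph{Onion peeling.} Let $L\ge\e^{-3}$ be the least power of two with $(\beta+m)L^{-1/\mu}\le\e$. Use $L':=\lceil(1+3\e)L\rceil$ blocks, so that $N=nL'$. By Chebyshev's inequality, at least $L$ blocks are good except with probability $O(\e)$. Given which blocks are good, the first $L$ good blocks are i.i.d.

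Apply the polar transform across these $L$ blocks to each of the $m$ bits of $Z$. For bit $i$, use Lemma \ref{lem:polar} with side information consisting of $S$, $Y^n$ and the earlier bits. By the chain rule and \eqref{info}, the total number $k$ of unfrozen outputs satisfies
\begin{align}\label{kbits}
k\log2\ge N(I(X;Y)-O(\e)).
\end{align}
Given all intervals and all frozen outputs, Bob recovers these $k$ bits with error probability at most $mL^{-1/\mu}\le\e$.

\emph{The order.} Describe a string of $\X^N$ by its intervals $(S_1,\dots,S_{L'})$ and one binary word. The word lists the positions $Z$ of the unused good blocks, then the frozen outputs, and last the $k$ unfrozen outputs. If fewer than $L$ blocks are good, it simply lists their positions. Order the intervals by type and then lexicographically. Order each $T_t$ lexicographically by the intervals and then by the word.

The strings with at least $L$ good blocks now fall into \emph{cells} of $2^k$ consecutive strings, which differ only in their unfrozen outputs. Fix an exact pair $(M_0,n_0)$ of rate greater than $R$, independently of $\e$. Let $M$ be the largest power of $M_0$ not exceeding $\min\{\e2^k,e^{NR}\}$, and apply Lemma \ref{lem:rank}. The scheme is perfect, and by \eqref{kbits} its rate is at least $R-O(\e)$.

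When \eqref{rule} holds, Bob knows $t$ and the rank $M\lfloor\pi/M\rfloor$. This rank belongs to Alice's cell unless $X^N$ is among the first $M$ strings of that cell, which has probability at most $M2^{-k}\le\e$. From the cell he reads off everything but the unfrozen outputs. He decodes these and obtains $\pi$, hence $K$. The total error probability is $O(\e)$.

\emph{Complexity.} Lexicographic ranks in a type class can be computed and inverted in polynomial time \cite{cover}. Let $s_i$ be the type of $S_i$, and let $c_s(S_i)$ count the strings of type $s$ in the intervals preceding $S_i$. Then $\pi$ is the value of the binary word plus
\begin{align*}
\sum_{i=1}^{L'}\Big(\prod_{j<i}|S_j|\Big)\sum_sc_s(S_i)\,|T_{t-s_1-\dots-s_{i-1}-s}|,
\end{align*}
where a type class with a negative index is empty. This sum has polynomially many terms. Using its partial sums, one recovers $S_1,S_2,\dots$ and then the word from $(t,\pi)$ by successive binary searches.

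Finally, each likelihood needed by Bob is a sum of $P_{XY}^n(x,y)$ over a lexicographic interval of a type class. Such an interval is a difference of two initial segments. Each segment is a disjoint union of at most $nq+1$ sets, each consisting of a fixed prefix followed by all suffixes of a fixed type $s$. The sum over these suffixes is the coefficient of $x^s$ in $\prod_i\sum_aP_{XY}(a,y_i)x_a$, where $i$ runs over the suffix positions. For fixed $q$ it takes polynomially many operations.
\end{proof}

\begin{remark}
Private coins can be treated as part of $X$. Suppose that $p_1,\dots,p_{q-1}$ are algebraically independent, as they are for almost every $p$, and give Alice $j\ge0$ fair coins per sample. One conjugate of her enlarged source makes $X$ constant, so \eqref{adm1} gives $E\le j\log2$, and the coins alone attain this. Thus $C_{\rm p}=\min\{I(X;Y),j\log2\}$. For such a source, Alice must hold one private coin for each bit of perfect key.
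\end{remark}

\section{Conclusion and Future Work}
For deterministic one-way schemes on finite sources, the whole cost of perfect secrecy lies in making the key exactly uniform. That cost is determined by the conjugates of Alice's marginal and the valuations of the ring it generates. When $I(X;Y)<E(p)$ there is no loss of rate, and the polynomial bounds on block length, encoding and decoding known for uniform marginals continue to hold.

Our proof of Theorem \ref{thm1} gives no bound on the block length needed to come within $\e$ of $E(p)$. For this reason we do not know whether polynomial complexity extends to the capacity when $0<E(p)\le I(X;Y)$. Interactive protocols and eavesdroppers with side information are not treated here. In both settings the arithmetic of the joint distribution should play a role.

\appendices
\section{Proof of Proposition \ref{prop:layers}}\label{app}
We first split $\sigma^n$ into layers that have almost the right value at conjugates near $\Delta$. We then multiply by a further power $\sigma^{n'}$. This changes no value on $V$, but it increases the room for corrections at a conjugate $z$ by the factor $\|z\|_1^{n'}$, which is exponentially large away from $\Delta$.

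\subsection{Parameters}
Define the convex sets
\begin{align*}
\U&:=\{w\in\Delta:H_\infty(w)\ge R-\gamma\},\\
\U'&:=\{w\in\Delta:H_\infty(w)\ge R-\gamma/2\},
\end{align*}
and let $d(\tau):=\inf_{w\in\U}D(\tau\|w)$. Since $p\in\U$, the infimum may be restricted to $w$ with positive entries. Then $H(\tau)+d(\tau)=\inf_w\sum_i\tau_i\log(1/w_i)$ is finite, concave, upper semicontinuous and at least $R-\gamma$. It is therefore continuous on the simplex \cite[Theorem 10.2]{rock}.

There is $0<c\le1$ such that
\begin{align}
z\in V,\ |z|/\|z\|_1\notin\U'&\ \Longrightarrow\ \|z\|_1\ge e^c,\label{far}\\
y\in\U',\ \tau\in\Delta\setminus\U&\ \Longrightarrow\ D(\tau\|y)\ge d(\tau)+c.\label{near}
\end{align}
If \eqref{far} failed for every $c$, a limit point would lie in $V\cap\Delta$ and have $H_\infty\le R-\gamma/2$, contrary to \eqref{adm1}. For \eqref{near}, put $\lambda:=e^{\gamma-R}-e^{\gamma/2-R}$. Then $(1-\lambda)y+\lambda\tau\in\U$, so convexity gives $d(\tau)\le(1-\lambda)D(\tau\|y)$. Also $\|\tau-y\|_\infty\ge\lambda$, so $D(\tau\|y)\ge2\lambda^2$ by Pinsker's inequality. Hence any $c\le2\lambda^3$ works.

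Choose $J$ so that $\delta:=(R-2\gamma)/J\le c\gamma/10$. For $0\le j\le J$ define
\begin{align}
h_j:=\min\{H,\ H+d-(J-j)\delta\}.
\end{align}
Layer $j$ will receive about $e^{nh_j(\bar t)}$ strings of each type $t$ that it uses. The functions $h_j$ are concave and continuous, $h_J=H$, and
\begin{align}
&h_{j-1}\le h_j\le h_{j-1}+\delta,\label{step}\\
&\min\{H,j\delta+\gamma\}\le h_j\le H.\label{sandwich}
\end{align}
Also $h_j\ge H-(J-j)\delta$, with equality on $\U$.

Take $k,b,G$ from Lemma \ref{lem:signed} for this $\delta$. We choose $k\ge1/\gamma$ so large that $2(2k+1)^q\le e^{\delta k}$, and that each $h_j$ varies by at most $\delta$ between points of $\Delta$ at $\ell_\infty$ distance at most $q/k$. Let $\Pi_0$ be the set of all types of length $k$. For $j\ge1$ put
\begin{align*}
\Pi_j&:=\{s\in\Pi_0:H(\bar s)\ge j\delta+\gamma/2\},\\
B_j&:=\sum_{s\in\Pi_j}e^{kh_j(\bar s)}x^s.
\end{align*}
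If $G_s\ne0$, then $|T_s|\ge be^{-\delta k}$ and so $H(\bar s)\ge R-2\delta$. Hence $G$ is supported on $\Pi_J$.

Let $k':=\lceil\gamma k\rceil$ and $k_1:=k+k'$, and let $\Sigma_j$ be the support of $B_j\sigma^{k'}$. Put $n:=kL$ and $n':=k'L\ge\gamma n$, so that $N=n+n'$. From now on only $L$ varies, and all $o(n)$ terms are uniform in types and conjugates.

\subsection{The Initial Layers}
Deal the letters of a sorted string of type $t$ and length $n$ cyclically into $L$ piles. This writes $t$ as a sum of $L$ types $s$ of length $k$ with $\|\bar s-\bar t\|_\infty\le1/k$. Consequently
\begin{align}\label{deal}
H(\bar t)\ge(j+1)\delta+\gamma/2\ \Longrightarrow\ t\in L\Pi_j.
\end{align}
For $j\ge1$ and $t\in L\Pi_j$ we claim that
\begin{align}\label{Bcoef}
e^{n(h_j(\bar t)-\delta)}\le(B_j^L)_t\le e^{n(h_j(\bar t)+\delta)}.
\end{align}
The upper bound follows from concavity and $|\Pi_j|\le e^{\delta k}$. If the hypothesis of \eqref{deal} holds, the decomposition just described gives the lower bound. Otherwise, by \eqref{sandwich}, any decomposition of $t$ within $\Pi_j$ contributes at least $e^{n(j\delta+\gamma/2)}\ge e^{n(H(\bar t)-\delta)}$.

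Let $M$ be the largest power of $M_0$ not exceeding $e^{nJ\delta}$. This gives property 4. Since $M$ divides $b^L$, the form $(b^L/M)G^L\sigma^{n'}$ gives property 3. Set $m_j:=\lceil e^{nj\delta}\rceil$ for $j<J$, $m_J:=M-\sum_{j<J}m_j$ and $\eta_j:=m_j/M$. For large $L$, the numbers $\eta_je^{n(J-j)\delta}$ lie between two positive constants. Define weights
\begin{align*}
\omega_j(t):=\eta_je^{n(J-j)\delta}\,e^{n(h_j(\bar t)-H(\bar t))}\,1\{t\in L\Pi_j\}.
\end{align*}

The sum $\omega(t):=\sum_j\omega_j(t)$ also lies between two positive constants. The upper bound follows from $h_j\le H$. For the lower bound, take the largest $j$ with $t\in L\Pi_j$. Either $j=J$, or \eqref{deal} gives $H(\bar t)<(j+2)\delta+\gamma/2\le j\delta+\gamma$. In both cases $h_j(\bar t)=H(\bar t)$.

If $\bar t\in\U$, then $H(\bar t)\ge J\delta+\gamma$, so $t\in L\Pi_J$ and $\omega_j(t)=\eta_j$ for all $j$. Hence the forms
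\begin{align*}
\Phi_j:=\sum_t\frac{\omega_j(t)}{\omega(t)}|T_t|x^t
\end{align*}
sum to $\sigma^n$, have supports $L\Pi_j$, and satisfy
\begin{align}
(\Phi_j)_t&=e^{nh_j(\bar t)+o(n)}&&\text{for }t\in L\Pi_j,\label{Phi1}\\
(\Phi_j)_t&=\eta_j|T_t|&&\text{for }\bar t\in\U.\label{Phi2}
\end{align}

\subsection{The Defect at a Conjugate}
For $1\le j\le J$ define the cumulative defect
\begin{align*}
\Theta_j:=\sum_{i\ge j}(\Phi_i-\eta_i\sigma^n)=-\sum_{i<j}(\Phi_i-\eta_i\sigma^n).
\end{align*}
The second expression, with \eqref{Phi1} and \eqref{Phi2}, gives
\begin{align}\label{Tcoef}
|(\Theta_j)_t|\le e^{nh_j(\bar t)+o(n)}\,1\{\bar t\notin\U\}.
\end{align}
On $V$, the form $\Theta_j$ agrees with $\Theta'_j:=\sum_{i\ge j}(\Phi_i-\eta_i(bG)^L)$. This form is supported on $L\Pi_j$ and satisfies
\begin{align}\label{Tprime}
|\Theta'_j|\le2e^{\delta n}\sigma^n.
\end{align}
We claim that for large $L$ and all $z\in V$,
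\begin{align}\label{defect}
|\Theta_j(z)|\le e^{-n(c\gamma-3\delta)}B_j(|z|)^L\|z\|_1^{n'}.
\end{align}

Fix $z$ and let $y:=|z|/\|z\|_1$, so that $B_j(|z|)^L=\|z\|_1^nB_j(y)^L$. With the convention $0\log0=0$, put
\begin{align*}
\phi(\tau)&:=h_j(\tau)+\sum_i\tau_i\log y_i\le-D(\tau\|y),\\
\mathcal K&:=\{\tau\in\Delta:H(\tau)\ge j\delta+\gamma\}.
\end{align*}
For $\tau\in\mathcal K$, round down all coordinates of $k\tau$ except one at which $y$ is largest, and give the excess to that coordinate. The result is a type $s\in\Pi_j$ with $y^s\ge y^{k\tau}$. Therefore
\begin{align}\label{inK}
e^{n\phi(\tau)}\le e^{\delta n}B_j(y)^L\qquad(\tau\in\mathcal K).
\end{align}
Next suppose that exactly one of $y,\bar t$ lies in $\mathcal K$. The segment between them contains a point $\tau$ with $H(\tau)=j\delta+\gamma$. By \eqref{sandwich} and convexity, $\phi(\tau)=-D(\tau\|y)\ge-D(\bar t\|y)$. For such $t$, \eqref{inK} thus gives
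\begin{align}\label{cross}
e^{-nD(\bar t\|y)}\le e^{\delta n}B_j(y)^L.
\end{align}
We distinguish three cases.

\emph{Case 1: $y\in\U'$.} Then $y\in\mathcal K$ and $\phi(y)=-(J-j)\delta$. For $\bar t\notin\U$, \eqref{near} gives
\begin{align*}
\phi(\bar t)\le d(\bar t)-D(\bar t\|y)-(J-j)\delta\le\phi(y)-c.
\end{align*}
By \eqref{Tcoef} and \eqref{inK}, $|\Theta_j(z)|\le e^{n(\delta-c)+o(n)}B_j(|z|)^L$. This implies \eqref{defect}, since $\|z\|_1\ge1$ and $\gamma<1$.

\emph{Case 2: $y\in\mathcal K\setminus\U'$.} By \eqref{inK} and \eqref{cross}, $e^{n\phi(\bar t)}\le e^{\delta n}B_j(y)^L$ for every $t$. So \eqref{Tcoef} gives $|\Theta_j(z)|\le e^{\delta n+o(n)}B_j(|z|)^L$.

\emph{Case 3: $y\notin\mathcal K$.} Every $t\in L\Pi_j$ satisfies $|T_t|y^t\le e^{\delta n}B_j(y)^L$. For $\bar t\in\mathcal K$ this follows from \eqref{cross}. For $\bar t\notin\mathcal K$ it follows from \eqref{Bcoef}, because then $h_j(\bar t)=H(\bar t)$. So \eqref{Tprime} gives $|\Theta_j(z)|=|\Theta'_j(z)|\le e^{2\delta n+o(n)}B_j(|z|)^L$.

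In Cases 2 and 3 we have $y\notin\U'$, so $\|z\|_1^{n'}\ge e^{c\gamma n}$ by \eqref{far}. This completes the proof of \eqref{defect}.

\subsection{Correction}
Apply Lemma \ref{lem:ext} with $B=B_j\sigma^{k'}$ to a scalar multiple of $\Theta'_j\sigma^{n'}$, using \eqref{defect}. Since $2|\Sigma_j|\le e^{\delta k}$, we obtain forms $\Gamma_j$ that agree with $\Theta_j$ on $V$ and satisfy
\begin{align*}
|\Gamma_j|\le\kappa\,e^{-n(c\gamma-4\delta)}B_j^L\sigma^{n'}.
\end{align*}
By \eqref{step}, \eqref{Bcoef} and \eqref{Phi1}, $B_j^L\le e^{2\delta n+o(n)}\Phi_i$ for $i\in\{j-1,j\}$. As $c\gamma\ge10\delta$, for large $L$ we have
\begin{align*}
|\Gamma_j|\le\tfrac14\Phi_i\sigma^{n'},\qquad i\in\{j-1,j\}.
\end{align*}
Put $\Gamma_0=\Gamma_{J+1}=0$ and
\begin{align}
\Psi_j:=\Phi_j\sigma^{n'}-\Gamma_j+\Gamma_{j+1}.
\end{align}
These forms sum to $\sigma^N$, and $\Psi_j=\eta_j$ on $V$. This is property 1.

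Furthermore $\frac12\Phi_j\sigma^{n'}\le\Psi_j\le\frac32\Phi_j\sigma^{n'}$. In particular $\Psi_j\ge0$, and $\Psi_j$ has support $L\Sigma_j$ for $j\ge1$. For such $j$, concavity gives $H(\bar t)\ge j\delta+\gamma/2$ on $L\Pi_j$. By \eqref{sandwich} and \eqref{Phi1}, the coefficients of $\Psi_j/m_j$ on $L\Sigma_j$, and those of $\Psi_0$ on $L\Sigma_1$, are at least $e^{n\gamma/2-o(n)}$. This is property 2. \qed

\end{document}
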